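# LIMIT CYCLES OF PROXIMAL STEPS AT NESTEROV'S RATE: OPTIMAL RANDOMIZED AND DETERMINISTIC COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W=UP_m\cdots P_1$, where the $P_j$ are proximal mappings of a real Hilbert space and $U$ is nonexpansive. Suppose that $W$ has a fixed point within distance $R$ of the starting point. The $P_j$ need not have a common fixed point. Halpern's iteration finds $x$ with $\|x-Wx\|\le\varepsilon$ using $O(mR/\varepsilon)$ proximal steps. When the factors can be evaluated separately, we show that the optimal number of proximal steps has order
$$m\sqrt{R/\varepsilon}\quad\text{(randomized, in expectation)},\qquad m\min\{R/\varepsilon,\sqrt{mR/\varepsilon}\}\quad\text{(deterministic)},$$
with absolute constants. The lower bounds assume infinite dimension, $m\ge2$ and small $\varepsilon/R$, and they hold already for projections. Both algorithms converge strongly and use the optimal order $R/\varepsilon$ of evaluations of $U$. For split equality minimization and fixed point problems with strict pseudocontractions and known bounds on the norms and Lipschitz constants, this reduces the number of minimization steps to its square root. For demicontractive mappings, no deterministic algorithm with a finite evaluation budget obtains that saving.

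*AMS Mathematics Subject Classification (2020):* 47H09; 47J25; 90C25; 68Q25

*Key words and phrases:* cyclic projections; limit cycle; proximal mapping; oracle complexity; split equality minimization problem

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $F(T)$ is the fixed point set of a mapping $T$, and $P_C$ is the projection onto a nonempty closed convex set $C$.

**Definition 1.1.** Let $0\le k<1$. A mapping $T:H\to H$ is a *$k$-strict pseudocontraction* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2\qquad\forall x,y\in H.$$
It is *nonexpansive* if this holds with $k=0$. It is *demicontractive* if $F(T)\neq\emptyset$ and the inequality holds for all $x\in H$ and $y\in F(T)$.

**Definition 1.2.** A *proximal mapping* is a mapping of the form
$$\operatorname{Prox}_h(x)=\operatorname*{argmin}_{y\in H}\big(h(y)+\tfrac12\|x-y\|^2\big),$$
where $h:H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous.

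Projections are proximal mappings. So is the gradient step $I-\delta\nabla f$ when $f$ is convex, $\nabla f$ is $L$-Lipschitz and $0<\delta\le1/L$.

Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators between Hilbert spaces. Extending a problem of Moudafi and Al-Shemas [18], Mewomo, Ogbuisi and Okeke [16] asked for a pair $(x,y)$ such that
$$x\in F(T)\cap\operatorname{argmin}(f_1+g_1),\quad y\in F(S)\cap\operatorname{argmin}(f_2+g_2),\quad Ax=By.\tag{1.1}$$
Here $T,S$ are demicontractive, the $f_i$ are smooth and convex, and the $g_i$ are convex. Put $K(x,y)=Ax-By$, $f(x,y)=f_1(x)+f_2(y)$ and $g(x,y)=g_1(x)+g_2(y)$. With constant step sizes, their algorithm reads
$$z_{n+1}=U\operatorname{Prox}_{\delta g}(I-\delta\nabla f)(I-\gamma K^*K)\big((1-\alpha_n)z_n+\alpha_nu\big),\tag{1.2}$$
where $U$ is a relaxation of $T\times S$ and $u\in H_1\times H_2$ is an anchor.

Scheme (1.2) performs three minimization steps and one fixed point step in succession, all equally often. We ask how many steps of each kind are really needed. More generally, we consider the following problem:
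$$\text{find }x\text{ with }\|x-Wx\|\le\varepsilon,\qquad W=UP_m\cdots P_1,\tag{1.3}$$
where the $P_j$ are proximal mappings, $U$ is nonexpansive, $F(W)\ne\emptyset$ and $\operatorname{dist}(u,F(W))\le R$.

We do not assume that the factors have a common fixed point. A fixed point of $W$ and its successive images under the factors form a *cycle*. For $U=I$, examples are the limit cycles of cyclic projections and of incremental gradient methods, and the periodic solutions of implicit Euler schemes for time-periodic gradient flows. In these examples $m$ is often large.

Halpern's iteration [8], in the form
$$x_0=u,\qquad x_{n+1}=\frac1{n+2}u+\frac{n+1}{n+2}Wx_n,\tag{1.4}$$
satisfies $\|x_n-Wx_n\|\le2R/(n+1)$ (Lieder [15]; see also Sabach and Shtern [22]). Park and Ryu [21] proved that this is optimal among deterministic methods for a general nonexpansive mapping. It solves (1.3) with $O(mR/\varepsilon)$ proximal steps. To our knowledge, no better order has been published for three or more general proximal mappings.

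For $U=I$ and $m\le2$, $W$ is a proximal gradient step for a convex function, so Nesterov's acceleration [20, 5] is available. For $m\ge3$ this route is closed: Baillon, Combettes and Cominetti [3] proved that cycles of projections have no variational characterization.

For subspaces, the plain iteration was analysed by Badea and Seifert [2]. Affine problems can also be accelerated by symmetrizing the product [6], but this changes the cycle when the sets do not meet. Writing a cycle as a monotone inclusion in $H^m$ produces a skew part, which the bound of Lee, Ryu and Yun [14] leaves unaccelerated. For the Douglas–Rachford mapping of two arbitrary intersecting affine subspaces, Han et al. [9] found that separate access to the two projections gains only a constant factor.

**Definition 1.3.** An *algorithm* for (1.3) repeatedly chooses one of $P_1,\dots,P_m,U$ and any point of $H$, and receives the value at that point. Its choices and its output are arbitrary measurable functions of the earlier answers and, if it is randomized, of its random bits. A randomized algorithm must succeed with probability at least $2/3$ on every instance, and its evaluations are counted in expectation.

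For $\dim H=\infty$, $m\ge2$ and small $\varepsilon/R$, Theorems 3.1 and 3.2 give the following optimal worst-case counts, up to absolute constants.

| | evaluations of the $P_j$, in total | evaluations of $U$ |
|---|---|---|
| deterministic | $m\min\{R/\varepsilon,\sqrt{mR/\varepsilon}\}$ | $R/\varepsilon$ |
| randomized | $m\sqrt{R/\varepsilon}$ | $R/\varepsilon$ |

Thus $n$ passes through the $m$ proximal mappings buy a residual of order $R/n^2$ with randomization, whatever $m$ is. Without randomization, (1.4) is optimal for about $m$ passes, and the rate $mR/n^2$ takes over afterwards. The upper bounds hold in every dimension. Section 3.1 applies them to (1.1) and shows that the restriction to nonexpansive $U$ matters.

Several of our tools were developed for minimizing sums of functions. Random skipping of a proximal step is the idea of ProxSkip [17]. Evaluating gradients at stored averaged points comes from Lan and Zhou [13]. Our deterministic scheme adapts primal–dual sliding [12]; for a gradient plus a monotone operator, separate counts of the same kind appear in [11]. Repeated regularization to obtain small residuals was used by Allen-Zhu [1].

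The lower bounds use resisting oracles [19] and two devices of Woodworth and Srebro [23]: independent chains, and links hidden in components that were not queried. They also use the classical rotation of a line by many projections, as in [10].

## 2. Preliminaries

The first lemma is standard; see [4, Theorem 18.15].

**Lemma 2.1.** *A mapping $P$ is proximal if and only if $I-P=\nabla\varphi$ for a convex function $\varphi$ with $1$-Lipschitz gradient. Every such $\varphi$ satisfies*
$$\varphi(y)\ge\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+\tfrac12\|\nabla\varphi(y)-\nabla\varphi(x)\|^2.\tag{2.1}$$

Write $G_j=I-P_j=\nabla\varphi_j$. A *regularized residual with parameter $\mu>0$* is a mapping
$$Ex=x-Wx+\mu(x-a),\qquad a\in H.$$
We have $E=(1+\mu)(I-\Phi)$, where $\Phi x=(Wx+\mu a)/(1+\mu)$ is a contraction with constant $1/(1+\mu)$. So $E$ has a unique zero $b$. It is $(2+\mu)$-Lipschitz and $\mu$-strongly monotone, and hence
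$$\|x-b\|\le\|Ex\|/\mu.\tag{2.2}$$
For $\nu>0$ and $y\in H$, the mapping $E+\nu(\cdot-y)$ is a regularized residual with parameter $\mu+\nu$.

**Lemma 2.2.** (i) *If $M$ is monotone, $Mp=0$ and $Mb+\nu(b-x)=0$ with $\nu>0$, then $b$ lies in the closed ball with diameter $[x,p]$.*

(ii) (Browder [7]) *If $F(W)\ne\emptyset$, the zero of $I-W+\mu(\cdot-u)$ converges strongly to $P_{F(W)}u$ as $\mu\downarrow0$.*

Part (i) is the monotonicity inequality $\langle x-b,b-p\rangle\ge0$.

Fix a regularized residual $E$ with zero $b$. Put $b^0=b$ and $b^j=P_jb^{j-1}$, so that $(1+\mu)b=Ub^m+\mu a$. Define
$$D_j(z)=\varphi_j(z)-\varphi_j(b^{j-1})-\langle G_jb^{j-1},z-b^{j-1}\rangle.$$
Each $D_j$ is centred at its own point $b^{j-1}$. These functions replace the missing objective function. By (2.1),
$$\|G_jz-G_jb^{j-1}\|^2\le2D_j(z).\tag{2.3}$$

**Lemma 2.3.** *Let $x,z\in H$, $\tau\ge0$ and $z^+=(x+\tau z)/(1+\tau)$. Put*
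$$e=x-b^{j-1},\qquad\xi=G_jz-G_jb^{j-1},\qquad\xi^+=G_jz^+-G_jb^{j-1}.$$
*Then*
$$\|e-\xi^+\|^2+\tau\|\xi^+-\xi\|^2+2(1+\tau)D_j(z^+)\le\|e\|^2+2\tau D_j(z).\tag{2.4}$$

*Proof.* Two applications of (2.1) to $D_j$ give
$$2\langle\xi^+,z^+-b^{j-1}\rangle\ge2D_j(z^+)+\|\xi^+\|^2,$$
$$2\langle\xi^+,z^+-z\rangle\ge2D_j(z^+)-2D_j(z)+\|\xi^+-\xi\|^2.$$
Add $\tau$ times the second inequality to the first, and use $e=(z^+-b^{j-1})+\tau(z^+-z)$. □

Our algorithms keep a *table* of points $z_1,\dots,z_m$ with the values $G_jz_j$. To *initialize the table at $x$* means to compute $x^0=x$, $x^j=P_jx^{j-1}$, and to set $z_j=x^{j-1}$. This takes $m$ evaluations.

**Lemma 2.4.** *The table initialized at $x$ satisfies*
$$\|x-b\|^2+\frac1\mu\sum_{j=1}^mD_j(z_j)\le\frac{\|Ex\|^2}{\mu^2}.$$

*Proof.* With $\tau=0$, (2.4) reads $\|x^j-b^j\|^2+2D_j(z_j)\le\|x^{j-1}-b^{j-1}\|^2$. Sum over $j$ and use that $U$ is nonexpansive:
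$$\begin{aligned}2\sum_jD_j(z_j)&\le\|x-b\|^2-\|Wx-Wb\|^2\\&\le2\langle x-b,(x-Wx)-(b-Wb)\rangle\\&=2\langle x-b,Ex\rangle-2\mu\|x-b\|^2.\end{aligned}$$
Now apply (2.2). □

## 3. Main Results

For $s>0$ put
$$\kappa_{\rm ran}(s)=m\sqrt s,\qquad\kappa_{\rm det}(s)=m\min\{s,\sqrt{ms}\}.$$
We write $\kappa$ for the function that belongs to the type of algorithm under discussion. Both satisfy $\kappa(1)=m$ and
$$\sqrt t\,\kappa(s)\le\kappa(ts)\le t\,\kappa(s)\qquad(t\ge1).\tag{3.1}$$

**Theorem 3.1.** *Let $P_1,\dots,P_m$ be proximal mappings of $H$, let $U$ be nonexpansive, and suppose that $W=UP_m\cdots P_1$ has a fixed point. Let $u\in H$, $p=P_{F(W)}u$ and $R\ge\|u-p\|$.*

*There are a deterministic algorithm and a randomized algorithm, neither of which uses $R$, each generating points $x_0,x_1,\dots$ such that*
$$x_k\to p\ \text{strongly},\qquad\|x_k-p\|\le2R,\qquad\|x_k-Wx_k\|\le3R\,2^{-k}.$$
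*Computing $x_0,\dots,x_k$ takes $O(\kappa(2^k))$ evaluations of the $P_j$ and $O(2^k)$ evaluations of $U$, with absolute constants. In the randomized case the displayed statements hold almost surely and the counts are expected values.*

*In particular, for $0<\varepsilon\le R$, problem (1.3) is solved with $O(\kappa(R/\varepsilon))$ evaluations of the $P_j$ and $O(R/\varepsilon)$ evaluations of $U$.*

*Proof.* Say that a procedure has *size $s$* if, for every input, it uses $O(\kappa(s))$ evaluations of the $P_j$ and $O(s)$ evaluations of $U$ in expectation, with absolute constants.

In Steps 1 and 2, $E$ is a regularized residual with parameter $\mu<1$ and zero $b$. A point $x$ is given, with $r=\|Ex\|>0$. We construct procedures of size $1/\mu$ that return a point $\bar x$ with
$$\|\bar x-b\|\le2^{-10}r/\mu.\tag{3.2}$$
The randomized procedure achieves (3.2) with probability at least $7/8$.

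**Step 1: the randomized procedure.** Let $q=\sqrt{\mu/(1+\mu)}$. Initialize the table at $x$ and put $y=x$. One round is as follows, with independent random choices:
$$\begin{cases}\text{for }j=1,\dots,m:\\\quad\text{with probability }1-q:\quad y\leftarrow y-G_jz_j;\\\quad\text{with probability }q:\quad z^+=(1-q)z_j+qy,\\\qquad y\leftarrow y-G_jz_j-q^{-1}(G_jz^+-G_jz_j),\quad z_j\leftarrow z^+;\\\text{then }y\leftarrow(Uy+\mu a)/(1+\mu).\end{cases}\tag{3.3}$$
Only the second alternative evaluates $P_j$.

Condition on the state before step $j$. Use Lemma 2.3 with $y$ in place of $x$, with $z=z_j$ and with $\tau=1/q-1$. The new value of $y-b^j$ is
$$e-\xi-\chi q^{-1}(\xi^+-\xi),$$
where $\chi$ is a Bernoulli variable with mean $q$. This vector has mean $e-\xi^+$ and variance $\tau\|\xi^+-\xi\|^2$. Hence (2.4) gives
$$\mathbb E\|y^{\rm new}-b^j\|^2\le\|y-b^{j-1}\|^2-\frac2qD_j(z^+)+\frac{2(1-q)}qD_j(z_j).$$
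Also $\mathbb E D_j(z_j^{\rm new})=qD_j(z^+)+(1-q)D_j(z_j)$. Since $q^{-2}=(1+\mu)/\mu$ and $(1-q^2)/q^2=1/\mu$, we obtain
$$\mathbb E\Big[\|y^{\rm new}-b^j\|^2+\frac{2(1+\mu)}\mu D_j(z_j^{\rm new})\Big]\le\|y-b^{j-1}\|^2+\frac2\mu D_j(z_j).$$

After taking full expectations, these inequalities telescope over $j$. The last line of (3.3) turns $y$ into a point within $\|y-b^m\|/(1+\mu)$ of $b$. Therefore the expectation of
$$V=\|y-b\|^2+\frac2\mu\sum_jD_j(z_j)$$
is divided by at least $1+\mu\ge2^\mu$ in each round.

Initially $V\le2r^2/\mu^2$ by Lemma 2.4. After $\lceil24/\mu\rceil$ rounds we have $\mathbb E\|y-b\|^2\le2^{-23}r^2/\mu^2$. By Markov's inequality, $\bar x=y$ satisfies (3.2) with probability at least $7/8$. The expected number of proximal steps is $m+mq\lceil24/\mu\rceil\le26m/\sqrt\mu$.

**Step 2: the deterministic procedure.** If $m\mu\ge1$, apply the contraction $\Phi$ to $x$ a total of $\lceil10/\mu\rceil$ times. This gives (3.2) and has size $1/\mu$.

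Suppose that $m\mu<1$, and put
$$\nu=\sqrt{m\mu},\quad\tau=\frac{3m}\nu,\quad\rho=\frac\tau{1+\tau},\quad c=1+\mu+\nu,\quad\ell=\lceil1/\nu\rceil,\quad\Omega=\sum_{i=0}^{\ell-1}c^i.$$
Initialize the table at $x$, and put $\bar x_0=x$ and $d_0=0$. Round $t\ge1$ is
$$\begin{cases}w^0=\bar x_{t-1}+\rho d_{t-1};\\z_j\leftarrow(w^{j-1}+\tau z_j)/(1+\tau),\quad w^j=w^{j-1}-G_jz_j&(j=1,\dots,m);\\y_0=\bar x_{t-1},\quad y_{i+1}=c^{-1}\big(U(y_i-\textstyle\sum_jG_jz_j)+\mu a+\nu\bar x_{t-1}\big)&(0\le i<\ell);\\\bar x_t=y_\ell,\quad d_t=\Omega^{-1}\sum_{i=0}^{\ell-1}c^i(y_i-\bar x_{t-1}).\end{cases}\tag{3.4}$$
It uses $m$ proximal steps and $\ell$ evaluations of $U$. For the table after round $t\ge0$, put
$$e_t=\bar x_t-b,\qquad s_t=\sum_j(G_jz_j-G_jb^{j-1}),\qquad\Delta_t=\sum_jD_j(z_j).$$

Apply (2.4) with $w^{j-1}$ in place of $x$. Then $e-\xi^+=w^j-b^j$, and $w^m-b^m=w^0-b-s_t$. Summing over $j$ and using the Cauchy–Schwarz inequality gives
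$$2(1+\tau)\Delta_t+\frac\tau m\|s_t-s_{t-1}\|^2\le2\tau\Delta_{t-1}+2\langle s_t,e_{t-1}+\rho d_{t-1}\rangle-\|s_t\|^2.\tag{3.5}$$

Next, $y_{i+1}-b$ is the barycentre of the three vectors
$$U\big(y_i-\textstyle\sum_jG_jz_j\big)-Ub^m,\qquad0,\qquad e_{t-1},$$
with weights $1,\mu,\nu$. The first has norm at most $\|y_i-b-s_t\|$. The variance identity yields
$$c\|y_{i+1}-b\|^2+\nu\|y_{i+1}-\bar x_{t-1}\|^2\le\|y_i-b-s_t\|^2+\nu\|e_{t-1}\|^2.$$
Multiply by $c^i/\Omega$ and sum over $0\le i<\ell$. Put $\sigma=\nu+1/\Omega$, so that $c^\ell/\Omega=\sigma+\mu$. Since $y_0=\bar x_{t-1}$, Jensen's inequality gives
$$\Omega^{-1}\sum_{i<\ell}c^i\|y_{i+1}-\bar x_{t-1}\|^2\ge c^{-1}\|d_t\|^2.$$
Moreover $\nu/c\ge\nu/3=m/\tau$. Thus
$$(\sigma+\mu)\|e_t\|^2+\frac m\tau\|d_t\|^2\le\sigma\|e_{t-1}\|^2-2\langle s_t,e_{t-1}+d_t\rangle+\|s_t\|^2.\tag{3.6}$$

Define
$$V_t=(\sigma+\mu)\|e_t\|^2+2(1+\tau)\Delta_t+\frac m\tau\|d_t\|^2+2\langle s_t,d_t\rangle.$$
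Add (3.5) and (3.6), and use
$$2\rho\langle s_t-s_{t-1},d_{t-1}\rangle\le\frac\tau m\|s_t-s_{t-1}\|^2+\rho^2\frac m\tau\|d_{t-1}\|^2.$$
We have $\sigma\le2\nu\le3\nu=\tau\mu$, so $\sigma\le\rho(\sigma+\mu)$. It follows that $V_t\le\rho V_{t-1}$.

By (2.3), $\|s_t\|^2\le2m\Delta_t$. The last two terms of $V_t$ therefore sum to at least $-2\tau\Delta_t$, and $V_t\ge(\sigma+\mu)\|e_t\|^2$. Also $(1+\tau)\mu=\mu+3\nu\le3(\sigma+\mu)$. Lemma 2.4 now gives
$$\|e_t\|^2\le\rho^t\Big(\|e_0\|^2+\frac6\mu\Delta_0\Big)\le6\rho^t\frac{r^2}{\mu^2}.$$
So (3.2) holds after $t=\lceil16(1+\tau)\rceil=O(\sqrt{m/\mu})$ rounds. These use $O(m\sqrt{m/\mu})$ proximal steps and $t\ell=O(1/\mu)$ evaluations of $U$.

**Step 3: halving a regularized residual.** We claim that, for $0<\mu\le256$, there is a procedure of size $1/\mu$ that turns any $x$ into a point $y$ with $\|Ey\|\le\frac12\|Ex\|$. In the randomized case it stops almost surely.

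If $\mu\ge1$, take $y=\Phi x$. For $\mu<1$ we use induction on $\lceil\log_{256}(1/\mu)\rceil$. Let $r=\|Ex\|$, and return $x$ if $r=0$. Otherwise repeat the following trial independently until it is accepted.

1. Compute $\bar x$ by Step 1 or Step 2.
2. Form $E'=E+255\mu(\cdot-\bar x)$, which has parameter $256\mu$.
3. Starting from the original point $x$, halve the residual $E'$ eleven times, obtaining $y$.
4. Accept $y$ if $\|Ey\|\le r/2$.

Suppose that (3.2) holds. Then $\|x-\bar x\|\le2r/\mu$, so $\|E'x\|\le2^9r$ and $\|E'y\|\le r/4$. Moreover,
$$Ey+255\mu(y-b)=E'y+255\mu(\bar x-b),\qquad\langle Ey,y-b\rangle\ge0.$$
Hence $\|Ey\|\le r/4+255\cdot2^{-10}r\le r/2$, and the trial is accepted.

The expected number of trials is thus at most $8/7$. Whether a trial is started depends only on the earlier trials. Suppose that each recursive call uses at most $C\kappa(1/(256\mu))$ proximal steps in expectation. By (3.1), the expected total is at most
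$$\frac87\Big(C_0+\frac{11}{16}C\Big)\kappa(1/\mu),$$
where the absolute constant $C_0$ covers the computation of $\bar x$ and the tests. Since $\frac87\cdot\frac{11}{16}<1$, the induction closes with an absolute constant $C$. The same argument, with $s$ in place of $\kappa(s)$, counts the evaluations of $U$.

**Step 4: from distance to residual.** Let $E$ have parameter $\mu=2^{-k}$ with $k\ge0$. Let $x\in H$ and $d=\|x-b\|$. We give a procedure of size $2^k$ that returns $y$ with
$$\|Ey\|\le\mu d/2,\quad\text{and hence}\quad\|y-b\|\le d/2.\tag{3.7}$$

Put $E_i=E+2^{-i}(\cdot-x)$ for $0\le i\le k$. By Lemma 2.2(i), the zero of $E_i$ is within $d$ of $x$. Set $y_{-1}=x$, and obtain $y_i$ from $y_{i-1}$ by halving $E_i$ twice. We claim that
$$\|E_iy_i\|\le2^{-i}d.$$
For $i=0$ this follows from $\|E_0x\|=\|Ex\|\le3d$. If it holds for $i$, then (2.2) gives $\|y_i-x\|\le2d$. Therefore $\|E_{i+1}y_i\|\le4\cdot2^{-i-1}d$, which proves it for $i+1$.

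In particular $\|Ey_k\|\le3\mu d$, and three halvings of $E$ give (3.7). By (3.1) the costs sum geometrically.

**Step 5: the sequence.** Let $b_k$ be the zero of $E^{(k)}=I-W+2^{-k}(\cdot-u)$, and put $x_{-1}=b_{-1}=u$. Obtain $x_k$ by applying Step 4 to $E^{(k)}$ and $x_{k-1}$. Then
$$\|x_k-b_k\|\le\tfrac12\big(\|x_{k-1}-b_{k-1}\|+\|b_k-b_{k-1}\|\big).\tag{3.8}$$
All the $b_k$ lie in the ball with diameter $[u,p]$. By induction, $\|x_k-b_k\|\le R$. Hence $\|x_k-u\|$, $\|x_k-p\|$ and $\|x_{k-1}-b_k\|$ are at most $2R$. By (3.7),
$$\|x_k-Wx_k\|\le\|E^{(k)}x_k\|+2^{-k}\|x_k-u\|\le3R\,2^{-k}.$$
Lemma 2.2(ii) gives $b_k\to p$. Taking upper limits in (3.8) shows that $x_k\to p$. The costs again sum geometrically. Finally, the residual is at most $\varepsilon$ for some $k$ with $2^k\le6R/\varepsilon$. □

**Remark.** When $U=I$, the skipped steps in (3.3) need not be carried out one by one. Draw the geometric waiting time until the next evaluation, and keep the partial sums of the $G_jz_j$ in a binary tree. A round with no evaluation is an affine map whose powers are explicit. The randomized algorithm then needs $O(\log(2m))$ vector operations per proximal step.

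**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Let $\dim H=\infty$, $m\ge2$ and $0<\varepsilon\le cR$. In the worst case:*

(i) *every randomized algorithm for (1.3) uses at least $c\,\kappa_{\rm ran}(R/\varepsilon)$ evaluations of the $P_j$;*

(ii) *every deterministic algorithm uses at least $c\,\kappa_{\rm det}(R/\varepsilon)$ evaluations of the $P_j$;*

(iii) *every randomized algorithm uses at least $cR/\varepsilon$ evaluations of $U$.*

*Parts (i) and (ii) hold even on the class where $U=I$ and the $P_j$ are projections onto closed convex sets with a common point. Part (iii) holds even when all $P_j=I$.*

*Proof.* By translation and scaling, assume that $u=0$ and $R=1$.

**Part (i).** Let $M=\lfloor m/2\rfloor$ and let $N\ge1$ be an integer. Define $\eta>0$ by $9MN^3\eta^2=1$, and put $h=3N\eta$.

Take $MN$ disjoint blocks of $d$ vectors from an orthonormal sequence, with $d$ to be chosen later. Choose one vector uniformly from each block, independently. Call these vectors $v_{s,i}$, where $1\le s\le M$ and $1\le i\le N$. Write $[x]_{s,i}=\langle x,v_{s,i}\rangle$ and $[x]_{s,0}=h$. *Chain $s$* consists of the constraints
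$$[x]_{s,i}\ge[x]_{s,i-1}-\eta\qquad(1\le i\le N).\tag{3.9}$$
Let $C_{2s-1}$ be the set of points with $\|x\|\le2$ that satisfy (3.9) for odd $i$. Define $C_{2s}$ likewise for even $i$. If $m$ is odd, let $C_m$ be the ball itself. Put $P_j=P_{C_j}$. The unit vector $p=h\sum_{s,i}v_{s,i}$ belongs to every $C_j$.

*The residual.* If $\|x\|>3$, then $\|x-Wx\|>1$. Suppose that $\|x\|\le3$, and that $|[x]_{s,N}|\le\eta/2$ for at least $M/2$ chains $s$. We show that
$$\|x-Wx\|\ge1/(864N^2).\tag{3.10}$$

Let $x^0=x$ and $x^j=P_jx^{j-1}$. As $p$ is interior to the ball, the sum rule for normal cones applies. So $x^{j-1}-x^j$ is a nonnegative multiple of $x^j$ plus a combination of the vectors in the chain of $C_j$. Step $j$ therefore does not increase the modulus of a coordinate in any other chain.

For each of the chains above, $y=x^{2s-2}$ thus satisfies $[y]_{s,N}\le\eta/2$. Its violations $\omega_i=\max\{0,[y]_{s,i-1}-[y]_{s,i}-\eta\}$ sum to at least $h-\eta/2-N\eta\ge N\eta$. The normals of constraints of equal parity are orthogonal and have squared norm at most $2$. Hence
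$$N\eta^2\le\sum_i\omega_i^2\le2\|y-x^{2s-1}\|^2+2\|y-x^{2s}\|^2\le6\sum_{j=2s-1}^{2s}\|x^j-x^{j-1}\|^2.$$
Sum over these chains and use that projections are firmly nonexpansive:
$$\frac1{108N^2}\le\sum_j\|x^j-x^{j-1}\|^2\le\|x-p\|^2-\|Wx-p\|^2\le8\|x-Wx\|.$$
This proves (3.10).

*The information.* Consider an algorithm making at most $MN/2$ queries, and run it against a modified oracle. The $k$th query made to the pair $C_{2s-1},C_{2s}$ is answered by projecting onto the requested set with all constraints $i>k$ omitted.

An omitted constraint involves only vectors that the modified oracle has not used up to and including this answer. This is clear if $i-1>k$. If $i-1=k$, then constraint $k$ belongs to the other set of the pair, so $v_{s,k}$ is still unused.

Condition on the random bits and on the vectors used so far. Each unused vector $v$ is still uniform in its block. For a point $y$ determined by these data with $\|y\|\le3$,
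$$\mathbb P\big(|\langle y,v\rangle|>\eta/2\big)\le36/(d\eta^2).\tag{3.11}$$
Apply this to every answer, and to the output if its norm is at most $3$. For large $d$, a union bound shows that all these inner products have modulus at most $\eta/2$ with probability at least $5/6$.

On that event every answer satisfies the omitted constraints, so it is the true projection and the two runs coincide. At least $M/2$ chains receive fewer than $N$ queries, and their vectors $v_{s,N}$ remain unused. Thus the output satisfies (3.10).

Take $N=\lfloor(900\varepsilon)^{-1/2}\rfloor$. Averaged over the instance, the algorithm then succeeds with probability at most $1/6$. If a valid algorithm had expected cost at most $MN/12$ on every instance, cutting it off at $MN/2$ queries would leave success probability at least $2/3-1/6$. This contradiction proves (i).

**Part (ii).** For $m<16$ the assertion follows from (i). Let $m\ge16$, $n=\lfloor m/4\rfloor$, $\vartheta=\pi/(n-1)$ and $N\ge1$. For orthonormal vectors $v_1,w_1,\dots,v_N,w_N$, put
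$$p=N^{-1/2}\sum_iv_i,\qquad a_1=v_1,\qquad a_i=(v_i-v_{i-1})/\sqrt2\quad(i\ge2).$$
The planes $\Pi_i=\operatorname{span}\{a_i,w_i\}$ with indices of equal parity are mutually orthogonal, and $p\perp\Pi_i$ for $i\ge2$.

For each $i$ choose a set $J_i$ of $n$ indices. It lies in $\{1,\dots,2n\}$ if $i$ is odd, and in $\{2n+1,\dots,4n\}$ if $i$ is even. Write its elements as $j_0<\dots<j_{n-1}$. *Link $i$* imposes on $C_{j_l}$ the condition that the component of $x-p$ in $\Pi_i$ lie on the line spanned by
$$a_i\cos(l\vartheta)+w_i\sin(l\vartheta).$$
Let $C_j$ be the affine subspace defined by all the conditions imposed on it. It contains $p$, and its projection acts on the planes involved separately.

The $n$ projections of link $i$ turn the line through the angle $\pi$. Whatever $J_i$ is, their combined effect on $\Pi_i$ is
$$sa_i+tw_i\longmapsto-\beta sa_i,\qquad\beta=\cos^{n-1}\vartheta\in(0,1),\tag{3.12}$$
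where
$$1-\beta\le\frac{\pi^2}{2(n-1)}\le\frac{40}m.$$

*The information.* Suppose that a deterministic algorithm makes at most $Nn$ queries. Pad them to exactly $Nn$ and divide them into $N$ phases of $n$ queries. In phase $i$, answer using only links $1,\dots,i-1$.

At the end of phase $i$, choose $J_i$ among the admissible indices that were not queried in this phase. At least $n$ are available. Choose $v_i,w_i$ orthogonal to all earlier vectors and query points. For $i=N$, choose them orthogonal to the output $x$ as well.

These answers are correct for the final instance. Indeed, link $i$ is absent from the sets queried in phase $i$. For $i'>i$, both $p$ and the query points of phase $i$ are orthogonal to $\Pi_{i'}$, so link $i'$ has no effect.

*The residual.* Let $e,e',e''\in\mathbb R^N$ be the coordinates along $v_1,\dots,v_N$ of
$$x-p,\qquad P_{2n}\cdots P_1x-p,\qquad Wx-p.$$
Then $e_N=-N^{-1/2}$. Put $r=e-e''$ and $\varrho=\sum_i|r_i|\le\sqrt N\,\|x-Wx\|$.

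By (3.12), link $i\ge2$ replaces the coordinates $(s,t)$ in positions $(i-1,i)$ by $(s-q_i,t+q_i)$, where $q_i=\frac{1+\beta}2(s-t)$. Link $1$ adds $q_1=-(1+\beta)e_1$ to the first coordinate. Thus $r_i=q_{i+1}-q_i$ with $q_{N+1}=0$, and $|q_i|\le\varrho$ for all $i$.

Let $\bar e=(e+e')/2$. Then $|\bar e_1|\le(1-\beta)\varrho$. For odd $i\ge3$,
$$\bar e_{i-1}-\bar e_i=\frac{1-\beta}{1+\beta}\,q_i.$$
For even $i$, the same identity holds with $(e'+e'')/2=\bar e-r/2$ in place of $\bar e$. Summation gives $|\bar e_N|\le N(1-\beta)\varrho+\varrho/2$. Also $|e_N-\bar e_N|\le\varrho/2$. Therefore $N^{-1/2}\le(1+40N/m)\varrho$, and
$$\|x-Wx\|\ge\frac1{N(1+40N/m)}\ge\frac1{41}\min\Big\{\frac1N,\frac m{N^2}\Big\}.$$
For $N=\lfloor\min\{1/(42\varepsilon),\sqrt{m/(42\varepsilon)}\}\rfloor$ this exceeds $\varepsilon$. So $Nn$ queries do not suffice, which proves (ii).

**Part (iii).** Use the random vectors and constants of (i) with $M=1$, and drop the index $s$. Let $Q$ be the projection onto the ball of radius $3$, and define
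$$Ux=\sum_{i=1}^NP_{[0,h]}\big([Qx]_{i-1}-\eta\big)\,v_i.$$
This mapping is nonexpansive, takes values in the unit ball, and fixes $\sum_i(h-i\eta)v_i$.

Let the modified oracle answer the $k$th query with the terms $i\le k$ only. The $k$th query point $x$ then depends only on $v_1,\dots,v_{k-1}$ and the random bits. Apply (3.11) to $Qx$ for each query point and for the output. For an algorithm with at most $N-1$ queries and large $d$, with probability at least $5/6$ all omitted terms vanish and the output satisfies $|[Qx]_N|\le\eta/2$.

If $\|x\|>3$, its residual exceeds $2$. Otherwise put $r_i=\langle x-Ux,v_i\rangle$ and $t_i=\min\{[x]_i,h\}$. Then $t_0=h$, $t_N\le\eta/2$ and $t_i\ge t_{i-1}-\eta-|r_i|$. So $\sum_i|r_i|\ge N\eta$, and
$$\|x-Ux\|\ge\sqrt N\,\eta=1/(3N).$$
Take $N=\lfloor1/(4\varepsilon)\rfloor$ and use the cut-off argument of (i). □

**Corollary 3.3.** *Let $C_1,\dots,C_m$ be nonempty closed convex sets for which $W=P_{C_m}\cdots P_{C_1}$ has a fixed point. Let $p,R,x_k$ be as in Theorem 3.1, and let $p^j,x_k^j$ be the successive projections of $p^0=p$ and $x_k^0=x_k$.*

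*Then $x_k^j\to p^j$ strongly for every $j$, and the gap vectors satisfy*
$$\sum_{j=1}^m\big\|(x_k^{j-1}-x_k^j)-(p^{j-1}-p^j)\big\|^2\le12R^2\,2^{-k}.$$
*The randomized algorithm obtains this almost surely, using $O(m2^{k/2})$ projections in expectation.*

*Proof.* Convergence follows from the continuity of projections. By firm nonexpansiveness, the sum is at most
$$\|x_k-p\|^2-\|Wx_k-p\|^2\le2\|x_k-p\|\,\|x_k-Wx_k\|.$$
Now use Theorem 3.1. □

### 3.1. Application to the split equality minimization and fixed point problem

We return to (1.1), with solution set $\Upsilon$ and with $K,f,g$ as in (1.2). Let the $f_i$ be convex with $L$-Lipschitz gradients, and let the $g_i$ be proper, convex and lower semicontinuous. Let $T$ and $S$ be $k_1$- and $k_2$-strict pseudocontractions, as in [16, Corollary 3.3].

Fix positive parameters with
$$\gamma\|K\|^2\le1,\qquad\delta L\le1,\qquad\zeta<1-k_1,\qquad\psi<1-k_2.$$
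Unlike the adaptive rule of [16], this choice needs bounds on $\|K\|$ and $L$. Put
$$P_1=I-\gamma K^*K,\qquad P_2=I-\delta\nabla f,\qquad P_3=\operatorname{Prox}_{\delta g},$$
$$U(x,y)=\big((1-\zeta)x+\zeta Tx,\ (1-\psi)y+\psi Sy\big).$$
We measure the error in (1.1) by
$$\operatorname{err}(x,y)=(f+g)(x,y)-\min(f+g)+\|Ax-By\|^2+\|x-Tx\|^2+\|y-Sy\|^2.$$

**Theorem 3.4.** *Under these assumptions, let $\Upsilon\ne\emptyset$, $u\in H_1\times H_2$ and $R=\operatorname{dist}(u,\Upsilon)$. Let $z_k$ be generated by the deterministic algorithm of Theorem 3.1, and put $\hat z_k=P_3P_2P_1z_k$. Then $\hat z_k\to P_\Upsilon u$ strongly, and*
$$\operatorname{err}(\hat z_k)\le CR^2\,2^{-k},$$
*where $C$ depends only on $\gamma,\delta,\zeta,\psi,k_1,k_2$. Computing $\hat z_k$ takes $O(2^k)$ evaluations of $T,S$ and $O(2^{k/2})$ evaluations of $A,B,A^*,B^*,\nabla f_i$ and $\operatorname{Prox}_{\delta g_i}$.*

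*Proof.* The $P_j$ are proximal by Lemma 2.1. For $T_\zeta=(1-\zeta)I+\zeta T$,
$$\|T_\zeta x-T_\zeta x'\|^2\le\|x-x'\|^2-\zeta(1-k_1-\zeta)\|(I-T)x-(I-T)x'\|^2,\tag{3.13}$$
and similarly for $S$. So $U$ is nonexpansive.

Let $p\in\Upsilon$, which every factor fixes. For $z^0=z$ and $z^j=P_jz^{j-1}$, the squared distance to $p$ does not increase at any of the four steps. Its total decrease is
$$\Gamma=\|z-p\|^2-\|Wz-p\|^2\le2\|z-p\|\,\|z-Wz\|.$$
Firm nonexpansiveness gives $\sum_j\|z^j-z^{j-1}\|^2\le\Gamma$. Expanding the first step gives $\gamma\|Kz\|^2\le\Gamma$. Together these yield $\|Kz^3\|^2\le8\Gamma/\gamma$.

The proximal gradient inequality [5, Lemma 2.3] gives
$$2\delta\big((f+g)(z^3)-\min(f+g)\big)\le\|z^1-p\|^2-\|z^3-p\|^2\le\Gamma.$$
Inequality (3.13) bounds the remaining two terms of $\operatorname{err}(z^3)$ by a constant times $\Gamma$. Hence $\operatorname{err}(z^3)\le C'\Gamma$.

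In particular, $z=Wz$ implies $z=z^3\in\Upsilon$. So $F(W)=\Upsilon$, and Theorem 3.1 with $m=3$ completes the proof. □

If $\Upsilon$ is empty but $W$ has a fixed point, Theorem 3.1 still approximates a cycle of these four steps, with the same counts.

Theorem 3.4 gives error $O(N^{-2})$ after $N$ minimization steps. We show that this fails for demicontractive mappings, however many evaluations of $T$ are allowed in advance.

Take $A=B=0$, $f_1=f_2=g_2=0$, $S=I$ and $g_1=\frac12\operatorname{dist}(\cdot,C)^2$, where $C$ is a closed subspace of $H_1$. Evaluating $\operatorname{Prox}_{\delta g_1}=I+\frac\delta{1+\delta}(P_C-I)$ is then equivalent to evaluating $P_C$.

**Proposition 3.5.** *Let $\dim H_1=\infty$. Consider a deterministic algorithm using at most $N$ evaluations of $P_C$ and at most $N'$ evaluations of $T$, where $N'$ is any finite number. There are a closed subspace $C$ and a demicontractive mapping $T$, with $I-T$ demiclosed at $0$ and $F(T)=\{p\}\subset C$, $\|p\|\le1$, for which the output satisfies*
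$$\operatorname{err}\ge\frac1{64(N+1)}.$$

*Proof.* We may assume that exactly $N$ projections are made, and we treat the $H_1$-component of the output as one more query to $T$. Put $h=1/(2\sqrt{N+1})$ and $\eta=1/\sqrt{2(N'+1)}$. Call a unit vector *fresh* if it is orthogonal to all vectors chosen and all points queried so far.

The run has phases $i=0,\dots,N$. At the start of phase $i$, choose a fresh $w_i$. Answer a new query $x$ to $T$ by
$$Tx=\begin{cases}x+(h-\langle x,w_i\rangle)w_i,&\text{if }\langle x,w_i\rangle\le h/2,\\x+\eta e\quad\text{with a fresh }e,&\text{otherwise}.\end{cases}$$
Repeated queries receive their earlier answers.

The phase ends at the next projection query, or after the output if $i=N$. At that moment choose a fresh $v_i$. Answer the projection query by projecting onto $\{v_l-w_l:l\le i\}^\perp$.

Finally put
$$C=\{v_i-w_i:0\le i\le N\}^\perp,\qquad p=h\sum_{i=0}^N(v_i+w_i)+\eta\sum e,$$
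where the last sum is over the fresh vectors $e$ that were used. Define $Tx=p$ at all points not queried to $T$.

Then $p\in C$ and $\|p\|\le1$. The projection answers are correct because later vectors were fresh. Each answer of $T$ is a nontrivial projection onto a hyperplane through $p$. Hence $F(T)=\{p\}$ and $\|Tx-p\|\le\|x-p\|$ for all $x$, so $T$ is demicontractive.

If $x_n-Tx_n\to0$, then $x_n$ eventually avoids the finitely many queried points, so $x_n\to p$. Thus $I-T$ is demiclosed at $0$.

A query of the first kind has $\|x-Tx\|\ge h/2$. A query of the second kind in phase $i$ is orthogonal to $v_i$, so $\operatorname{dist}(x,C)\ge h/(2\sqrt2)$. In both cases the error is at least $h^2/16$. This applies in particular to the output. □
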